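# Axiomatic Barriers to Determining Winners with Absent Votes

Claude

*Autonomous unpublished manuscript*

## Abstract

The winner with absent votes (WAV) problem asks whether $t$ uncounted ballots, each ranking $\ell$ of the $m$ candidates, can still elect a given candidate. It is known to be NP-complete for several specific rules. We show that standard axioms alone force hardness.

WAV is NP-hard for **every** neutral, Pareto-optimal, clone-independent rule that depends only on the majority relation, for all polynomial-time computable ballot lengths $2\le \ell\le m/2-m^{\varepsilon}$. The constant $1/2$ is sharp: when a tie counts as a win, one such rule has a polynomial-time algorithm for $\ell\ge m/2$.

Clone independence consists of two implications, and we separate them. Together with the other axioms, one forces NP-hardness. The other excludes polynomial time for constant $\ell\ge2$ unless FPT = W[1], yet is satisfied by a set-valued rule with a quasi-polynomial algorithm. We also prove NP-hardness for every Condorcet-consistent rule with positive involvement when $2\le\ell\le m-m^{\varepsilon}$.

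## 1 Introduction

Ranked ballots are often short, and they are rarely all counted on election night. While mail-in ballots are outstanding, officials would like to announce who can still win. Han, Marian, and Xia [1] formalized this task as the WAV problem. They proved it NP-complete for single transferable vote (STV), Maximin, and Copeland, even when each ballot ranks two candidates.

The problem has the same form as coalitional manipulation, but here hardness is a defect of the rule. A natural response is to look for a better rule.

**Example 1.** A city allows five rankings per ballot and is choosing a new voting rule. The outcome should depend only on who wins each head-to-head contest. Candidates should be treated equally. A candidate should lose if all voters prefer the same rival. Near-duplicates of one candidate should not affect the others. Finally, the clerk needs an efficient procedure for listing the possible winners before the count ends.

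The first four requirements are met by several well-studied rules, and a designer may invent more. Hardness proofs for individual rules cannot tell the city whether to keep looking. This leads to our question: **which axioms are incompatible with efficiently determining the winners when truncated votes are absent?**

### 1.1 Our Contribution

The requirements in Example 1 are incompatible unless P = NP. Table 1 lists the results. A rule is *majoritarian* if it depends only on the majority relation. It is *withdrawal-stable* if a winner still wins after some clones of a rival withdraw, and *cloning-stable* if a winner still wins after a rival is cloned. Clone independence implies both properties.

| Axioms | Every such rule | Some such rule |
|---|---|---|
| Neutral, Pareto-optimal, majoritarian, withdrawal-stable | NP-hard for $2\le\ell\le m/2-m^\varepsilon$ (Theorem 1) | In P for $\ell\ge m/2$ (Theorem 3) |
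| The same, minimizing the number of absent votes | NP-hard to approximate within some factor $\Omega(\log m)$, for constant $\ell\ge2$ (Corollary 1) | $O(\log m)$-approximable (Theorem 3) |
| Neutral, Pareto-optimal, majoritarian, cloning-stable | Not in P for constant $\ell\ge2$, unless FPT = W[1] (Theorem 2) | Quasi-polynomial time (Theorem 4) |
| Condorcet-consistent, positive involvement | NP-hard for $2\le\ell\le m-m^\varepsilon$; W[2]-hard in $t$ for constant $\ell\ge 2$ (Theorem 5) | In P for full rankings (Section 7) |

*Table 1: Complexity of WAV under axioms. The algorithms count a tie as a win. The lower bounds also hold when ties are broken by a fixed priority order.*

The main difficulty is that the rule is unknown. Pareto optimality identifies some losers, but a reduction must also certify a winner. We let the absent votes assemble a tournament whose clone structure depends on the solution of the source instance. We then show that the target wins this tournament by passing to an exponentially larger symmetric election, which appears only in the analysis.

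## 2 Related Works

The closest work is that of Han, Marian, and Xia [1], which follows an empirical study of outstanding ballots by Jelvani and Marian [2]. From their Maximin and Copeland reductions we take the idea of spending scarce ballot positions on the sets of a cover. Theorem 5 contains their Maximin hardness result. Our lower bounds do not cover Copeland, which is sensitive to clones, or STV.

Manipulation with truncated ballots has also been studied by Narodytska and Walsh [3] and by Menon and Larson [4]. Hemaspaandra and Schnoor [5] give a polynomial-time algorithm for scoring rules with boundedly many distinct scores, which includes every fixed top-$\ell$ scoring vector. Possible winners of the uncovered set are easy to find in partial tournaments [6], and Schulze's rule is easy to manipulate with full rankings [7]. Our theorems show that both rules become hard with short ballots.

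Bartholdi, Tovey, and Trick [8] derived hardness of winner determination from axioms, but their axioms single out Kemeny's rule. Conitzer and Sandholm [9] make general rules hard to manipulate by adding a preround. We leave the rule unchanged, and our axioms admit many rules whose winners are easy to compute.

We use several ideas from social choice theory. Clone independence is due to Tideman [10]. Its counterpart for products of tournaments was developed by Laffond, Lainé, and Laslier [11]. The link between Pareto optimality and covering is due to Brandt, Geist, and Harrenstein [12]. Lemma 5 is the no-show argument of Moulin [13] and Pérez [14], and its terminology is adapted from Holliday [15].

## 3 Preliminaries

There is a set $M$ of $m$ candidates and a profile $P$ of $n$ known votes. A vote *lists* some candidates in order, and the unlisted candidates are tied below them. In the *top-$\ell$* setting a vote lists exactly $\ell$ candidates. In the *up-to-$\ell$* setting it lists at most $\ell$. We assume $2\le\ell\le m$. In the lower bounds, $\ell=\ell(m)$ is computable in time polynomial in $m$, and restrictions on it are required only for large $m$.

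The *margin* $\omega_P(a\to b)$ is the number of votes preferring $a$ to $b$ minus the number preferring $b$ to $a$. Its sign is $\sigma(a,b)\in\{-1,0,1\}$, and $a$ *beats* $b$ if $\sigma(a,b)=1$. The signs form the *majority graph*, which is a *tournament* if no two candidates are tied.

A candidate $y$ *covers* $x$ if $y$ beats $x$ and $\sigma(y,z)\ge\sigma(x,z)$ for all $z$. A set $K$ is a *module* if $\sigma(a,z)=\sigma(b,z)$ for all $a,b\in K$ and $z\notin K$.

### 3.1 Voting Rules

A rule $r$ returns a nonempty set of winners. A *majoritarian* rule is a function of the majority graph, defined for all finite candidate sets. It therefore applies to ballots of any length. It is *neutral* if it commutes with renaming the candidates.

We impose the next three axioms only on profiles of full rankings. In such a profile, a *clone set* is a set of candidates that is consecutive in every vote.

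- **Pareto optimality.** If every vote prefers $y$ to $x$, then $x$ does not win.
- **Withdrawal stability.** Let $K$ be a clone set, let $c\notin K$, and delete some but not all members of $K$. If $c$ wins before the deletion, then $c$ wins after it.
- **Cloning stability.** In the same situation, if $c$ wins after the deletion, then $c$ wins before it.

The last two axioms apply to arbitrary rules, on profiles with the ballot length under consideration.

- **Condorcet consistency.** A candidate who beats all others is the only winner.
- **Positive involvement.** A winner $c$ still wins after a vote ranking $c$ first is added.

### 3.2 Computational Problems

**Definition 1 (WAV-$r$).** **Input:** $M$, $P$, a number $t$, and $c\in M$. **Determine:** whether some profile $P'$ of $t$ votes satisfies $c\in r(P\cup P')$.

We call $P'$ a *completion*, and write $t^*$ for the least $t$ with answer YES. Our lower bounds carry over to priority tie-breaking by giving $c$ the highest priority.

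All results hold in both ballot settings. The profiles we construct list exactly $\ell$ candidates per vote, and our arguments about arbitrary completions use only the upper bound $\ell$. If $z$ is listed in $n(z)$ votes of $P'$, then
$$\omega_{P\cup P'}(z\to y)\le\omega_P(z\to y)+n(z),\qquad \sum_z n(z)\le \ell t.\tag{1}$$

**Definition 2 (Set Cover).** **Input:** a set $X$ of $q$ elements, a family of $s$ subsets with union $X$, and $1\le k\le s$. **Determine:** whether at most $k$ of the subsets cover $X$.

Set Cover is NP-hard, and W[2]-hard with parameter $k$ [16]. We also use two gap versions.

- **(G1)** For some $\gamma>0$, it is NP-hard to distinguish optimum at most $k$ from optimum above $\gamma k\log(q+s)$ [17].
- **(G2)** Unless FPT = W[1], there are no computable functions $F,f$ for which optimum at most $k$ can be distinguished from optimum above $F(k)$ in time $f(k)(q+s)^{O(1)}$ [18].

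## 4 Withdrawal-Stable Rules

We need three lemmas. The first is a version of McGarvey's construction [19]. Han, Marian, and Xia prove it with $O(m^\ell)$ votes, whereas we need polynomial size for growing $\ell$.

**Lemma 1.** For distinct candidates $a,b$, there are $2m$ top-$\ell$ votes whose only positive margin is $\omega(a\to b)=2$.

*Proof.* Place the candidates on a circle with $a$ immediately after $b$. For each of the $m$ arcs $I$ of $\ell$ consecutive candidates, take the two votes that read $I$ forward and backward. They contribute $2(\mathbf 1_I(x)-\mathbf 1_I(y))$ to $\omega(x\to y)$. Every candidate lies in $\ell$ arcs, so all margins are zero. Now swap $b$ and $a$ in a vote that starts with $b\succ a$. ∎

Hence any polynomially bounded even margins can be realized in polynomial time. The second lemma translates the axioms to graphs. Part (a) is from [12].

**Lemma 2.** Let $r$ be majoritarian and let $G$ be a majority graph.

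(a) If $r$ is Pareto-optimal, then $r(G)$ contains no covered candidate.

(b) Let $K$ be a module, let $c\notin K$, and obtain $G'$ by deleting some but not all of $K$. Withdrawal stability gives $c\in r(G)\Rightarrow c\in r(G')$. Cloning stability gives the converse.

*Proof.* (a) Let $y$ cover $x$. We build two full rankings with $y\succ x$. For $v\in\{x,y\}$ and any third candidate $z$, the first has $v\succ z$ exactly when $\sigma(v,z)\ge0$, and the second exactly when $\sigma(v,z)=1$. These rankings exist because $\sigma(y,z)\ge\sigma(x,z)$. They give the correct sign to every pair involving $x$ or $y$.

Write $\bar R$ for the reverse of an order $R$ on the remaining candidates. The votes $[y,x,a,b,R]$ and $[\bar R,a,b,y,x]$ add 2 to the margins $a\to b$ and $y\to x$ and change no other pair. Such votes correct all remaining signs. The resulting profile has majority graph $G$, and every vote prefers $y$ to $x$.

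(b) It suffices to realize $G$ with $K$ as a clone set. Contract $K$ to one vertex, realize the contracted graph by an even number of full rankings, and expand that vertex into a fixed order of $K$. For $a,b\in K$, let $K_0$ order the rest of $K$ and let $R$ order $M\setminus K$. The votes $[a,b,K_0,R]$ and $[\bar R,\bar K_0,a,b]$ add 2 to $a\to b$ only, and keep $K$ consecutive. Such votes correct the signs inside $K$. ∎

For disjoint majority graphs, let $G\triangleright U$ be their union with all edges from $G$ to $U$. Let $\Delta(G,G',G'')$ be their union with all edges from $G$ to $G'$, from $G'$ to $G''$, and from $G''$ to $G$.

A *tower around $c$* is a tournament $G_g$ of the form
$$G_0=\{c\}\triangleright U_0,\qquad G_i=\Delta(G_{i-1},\{z_i\},Y_i)\triangleright U_i\quad(1\le i\le g).$$
Each $Y_i$ must be nonempty and isomorphic to a subtournament of $U_0$. The tournaments $U_1,\dots,U_g$ may be empty.

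**Lemma 3.** Under every neutral, Pareto-optimal, withdrawal-stable majoritarian rule, $c$ wins every tower around $c$.

*Proof.* Put $H_0=G_0$ and
$$H_i=\Delta(H_{i-1},H'_{i-1},H''_{i-1})\triangleright U_i,$$
where the primes denote fresh copies of $H_{i-1}$.

Every copy of $H_i$ inside $H_g$ is a module, so its automorphisms extend to $H_g$. Rotating the three parts of $\Delta$ is such an automorphism. Thus the $3^g$ copies of $c$ in $H_g$ lie in one orbit.

Any other vertex $u$ lies in the $U_i$-part of a copy of some $H_i$. Let $v$ be a vertex of that copy outside this part. Inside the copy, $v$ beats the whole $U_i$-part, and $u$ loses to everything else. Outside the copy, $u$ and $v$ have the same signs. So $v$ covers $u$.

By Lemma 2(a), some copy of $c$ wins $H_g$. By neutrality, $c$ itself wins.

The parts $H'_{i-1}$ and $H''_{i-1}$ of the original $H_i$, for $1\le i\le g$, are pairwise disjoint modules of $H_g$ that avoid $c$. Shrink each $H'_{i-1}$ to one vertex. Shrink each $H''_{i-1}$ to a copy of $Y_i$, which is possible because it contains a copy of $U_0$. By Lemma 2(b), $c$ still wins. The result is isomorphic to $G_g$ by a map fixing $c$. ∎

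**Theorem 1.** Let $r$ be a neutral, Pareto-optimal, withdrawal-stable majoritarian rule. If $2\le\ell(m)\le m/2-m^\varepsilon$ for a constant $\varepsilon>0$, then WAV-$r$ is NP-hard.

*Proof.* We reduce from Set Cover. Choose a sufficiently large $m$, polynomial in $q+s$, with $m^\varepsilon\ge q+s$. Let $\ell=\ell(m)$.

**Candidates.** Take $c$, the $q$ elements, and the $s$ sets, which we call *ordinary*. Add $\ell-1$ new elements $e_j$ and the *forced* sets $F_j=\{e_j\}$. Add empty sets until there are $m$ candidates. The bound on $\ell$ leaves room for at least $q$ empty sets. Order all the sets, with the empty ones first.

**Absent votes.** Put $A=4m^2$ and $t=kA+2m^2+1$.

**Known votes.** Put $B=2mt$. Lemma 1 realizes the following even margins.

- $\omega(x\to c)=B$ for every element $x$, and $\omega(c\to S)=B$ for every set $S$.
- $\omega(S\to S')=B$ if $S$ precedes $S'$.
- $\omega(x\to S)=B$ if $x\notin S$.
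- $\omega(x\to S)=A$ if $x\in S$ and $S$ is ordinary.
- $\omega(e_j\to F_j)=t-1$.
- Any two elements are tied.

No completion changes the sign of a margin $B$. The forced sets will occupy all but one position of each absent vote. The last position pays for $k$ ordinary sets, and the small surplus arranges the candidates into a tower.

**Suppose a completion makes $c$ win.** Candidate $c$ loses to every element, so an element that beats every set would cover $c$. By Lemma 2(a), each element $x$ fails to beat some set $S$, and necessarily $x\in S$.

By (1), each forced set is listed at least $t-1$ times, and the ordinary sets listed at least $A$ times cover $X$. The number of positions left for ordinary sets is at most
$$\ell t-(\ell-1)(t-1)=t+\ell-1<(k+1)A.$$
So this cover has at most $k$ sets.

**Suppose there is a cover of size at most $k$.** Take an inclusion-minimal one and add the forced sets. Call these sets *chosen*, and write them in order as $Z_1,\dots,Z_g$. Let $Y_i$ consist of the elements whose last chosen set is $Z_i$. By minimality, $1\le|Y_i|\le q$.

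Write out the sequence $Y_1,Z_1,Y_2,Z_2,\dots,Y_g,Z_g$, listing the members of each $Y_i$ in any order. Let $\pi(v)\le m$ be the position of candidate $v$ in this sequence.

Every absent vote starts with the $\ell-1$ forced sets. In the last position, list each element $x$ in $\pi(x)$ votes and each ordinary chosen set $Z_i$ in $A+\pi(Z_i)$ votes. This takes at most $kA+m^2$ votes. The remaining votes end with an empty set.

For $x\in Y_i$, the margins whose signs were not fixed are now as follows.

- Against an element $x'$, the margin of $x$ is $\pi(x)-\pi(x')$.
- Against an ordinary chosen set $Z_j\ni x$, it is $\pi(x)-\pi(Z_j)$. Here $j\le i$. The margin is negative for $j=i$ and positive for $j<i$.
- Against a forced set containing $x$, which must be $Z_i$, it is $-1$.
- Against an unchosen set containing $x$, it is $A+\pi(x)$.

Thus the majority graph is a tournament. Each member of $Y_i$ loses to $Z_i$, beats every other set, and beats $Y_1,\dots,Y_{i-1}$.

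Let $U_i$ consist of the unchosen sets between $Z_i$ and $Z_{i+1}$, with $U_0$ before $Z_1$ and $U_g$ after $Z_g$. Let $G_{i-1}$ be induced by $c$, the sets before $Z_i$, and $Y_1,\dots,Y_{i-1}$, and let $G_g$ be the whole tournament. Then $G_{i-1}$ beats $Z_i$, which beats $Y_i$, which beats $G_{i-1}$. All three beat $U_i$.

Each $Y_i$ is transitive, and $U_0$ is transitive with at least $q$ vertices. So $G_g$ is a tower around $c$, and $c$ wins by Lemma 3. ∎

**Corollary 1.** For every rule in Theorem 1 and every constant $\ell\ge2$, there is $\delta>0$ such that approximating $t^*$ within a factor $\delta\log m$ is NP-hard.

*Proof.* Apply the construction to (G1). A cover of size at most $k$ gives $t^*\le t\le2kA$. A winning completion with $t'<B$ votes gives, as above, a cover of size at most $\ell t'/A$. So in the other case of (G1),
$$t^*\ge t\cdot\min\{2m,\ \gamma\log(q+s)/(2\ell)\}.$$
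Finally, $\log m=O(\log(q+s))$. ∎

**Corollary 2.** For the ballot lengths in Theorem 1, WAV is NP-hard for the uncovered set, the iterated uncovered set, the minimal covering set, and the bipartisan set. This holds however pairwise ties are turned into edges before the rule is applied.

*Proof.* On tournaments, these rules are neutral, select only uncovered candidates, and are composition-consistent [11]. So they satisfy the conclusions of Lemma 2 on tournaments, which is all that Lemma 3 uses. The completion constructed above has no ties. Conversely, an element that beats every set covers $c$ under every orientation of the ties. ∎

Pareto optimality cannot be dropped from Theorem 1, as the rule that elects everyone shows. Majoritarianism cannot be dropped either: electing all candidates who are ranked first at least once satisfies the other axioms and makes WAV trivial.

## 5 Cloning-Stable Rules

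The proof of Lemma 3 shrinks modules. With cloning stability we may only enlarge them, so the absent votes must pay for many copies of each set. A gap in the source problem absorbs this cost.

**Theorem 2.** Let $r$ be a neutral, Pareto-optimal, cloning-stable majoritarian rule, and let $\ell\ge2$ be constant. Unless FPT = W[1], WAV-$r$ is not in P.

*Proof.* We reduce from (G2) with $F(k)=\ell(3^k+1)$.

**Candidates.** Take $c$, then $3^k$ copies of every element and every set, and $\ell$ dummies. Below, "element" and "set" refer to these copies.

**Absent votes.** Put $A=2m^3$ and $t=3^kA+m^3$.

**Known votes.** Put $B=2t$. Every element beats $c$ by $B$, and $c$ beats every set by $B$. An element $x$ beats a set $S$ by $A$ if $x\in S$, and by $B$ otherwise. Every non-dummy beats every dummy by $B$. All other pairs are tied. The instance has size $2^{O(k)}(q+s)^{O(1)}$.

**Suppose a completion makes $c$ win.** An element that beats every set would cover $c$. So each element belongs to a set listed at least $A$ times. By (1), there are at most $\ell t/A\le F(k)$ such sets.

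**Suppose there is a cover of size at most $k$.** Let $Z_1,\dots,Z_g$ be an inclusion-minimal one. Partition the elements into classes $Y_i\subseteq Z_i$. By minimality, each $Y_i$ contains all $3^k$ copies of some original element.

Choose $3^{i-1}$ copies of $Z_i$ for each $i$. List each chosen set first in $A$ votes, followed by dummies. The chosen sets are now tied with one another and with their own elements, and the elements remain tied with one another. By Lemma 1, at most $m^3$ further votes orient all these pairs in any way we like. Any remaining votes list only dummies. Let $U$ consist of the unchosen sets and the dummies. Every other candidate beats all of $U$.

To choose the orientation, put $T_0=\{c\}$ and $T_i=\Delta(T_{i-1},T'_{i-1},T''_{i-1})$, where the primes denote copies. The tournament $T_g$ is vertex-transitive, and every vertex of $U$ is covered in $T_g\triangleright U$. Hence $c$ wins $T_g\triangleright U$.

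In each $T''_{i-1}$, replace one vertex by a tournament module so that this part has $|Y_i|$ vertices. By Lemma 2(b), $c$ still wins.

Identify the enlarged $T''_{i-1}$ with $Y_i$, and identify $T'_{i-1}$ with the chosen copies of $Z_i$. In this graph $c$ beats the sets and loses to the elements. The only edges from sets to elements go from copies of $Z_i$ to $Y_i$. So it is one of the orientations available to us, and $c$ wins the corresponding completion. ∎

## 6 Rules That Limit the Lower Bounds

Say that $z$ *defends* $c$ against $y$ if $\sigma(c,z)>\sigma(y,z)$. A *defense* of $c$ is a set $Z\subseteq M\setminus\{c\}$ such that no member of $Z$ beats $c$, and $Z$ contains a defender against every candidate who beats $c$.

If $y$ beats $c$, a defender against $y$ differs from $c$ and does not beat $c$. So $c$ is uncovered exactly when it has a defense.

We consider two rules. The *uncovered set* elects the candidates that have a defense. The *short-defense rule* elects those that have a defense of size at most $\log_2m$.

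In this section $\omega=\omega_P$. If $t>n$, the absent votes can make $c$ beat everyone, so we assume $t\le n+1$.

**Lemma 4.** Let $Z\subseteq M\setminus\{c\}$. Some completion makes $Z$ a defense of $c$ if and only if there are integers $0\le h\le t$, $0\le a_z\le h$, and $0\le b_z\le t-h$, for $z\in Z$, such that:

1. $\sum_z a_z\le(\ell-1)h$ and $\sum_z b_z\le\ell(t-h)$;
2. $\omega(c\to z)+h-b_z\ge0$ for all $z\in Z$;
3. for every $y$ with $\omega(y\to c)>h$, some $z\in Z$ satisfies
$$\operatorname{sgn}\big(\omega(c\to z)+h-b_z\big)>\operatorname{sgn}\big(\omega(y\to z)-a_z-b_z\big).$$

*Proof.* Given a completion, let $h$ count the votes that list $c$. Let $a_z$ and $b_z$ count the votes that list $z$ with and without $c$. The final margin $c\to z$ is at most $\omega(c\to z)+h-b_z$. The final margin $y\to z$ is at least $\omega(y\to z)-a_z-b_z$. Every $y$ in condition 3 still beats $c$. The three conditions follow.

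Conversely, start $h$ lists with $c$ and leave $t-h$ lists empty. Deal the $a_z$ copies of each $z$ consecutively, in round-robin order, to the first group. Deal the $b_z$ copies to the second group in the same way. No list repeats a candidate or exceeds length $\ell$.

By condition 2, the candidates $y$ in condition 3 are outside $Z$ and hence unlisted. So the margin bounds above are attained, and $Z$ is a defense.

Let $D$ be the set of candidates who now beat $c$. Extend each short list to length $\ell$: insert $c$ at the front if it is missing, then append candidates outside $D$, and use members of $D$ only when no others remain. This lowers no margin out of $c$ and no margin from $M\setminus D$ to $D$. So $Z$ remains a defense. ∎

**Theorem 3.** The uncovered set is neutral, Pareto-optimal, majoritarian, withdrawal-stable, and cloning-stable. Its WAV problem is in P when $\ell\ge m/2$. For all $\ell\ge2$, a winning completion with at most $\lceil2(1+\ln m)t^*\rceil$ votes can be found in polynomial time.

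*Proof.* The axioms are standard. If every vote prefers $y$ to $x$, then $y$ covers $x$. If a module avoids $c$, its members are interchangeable both as defenders and as candidates who beat $c$. So shrinking or enlarging it does not change the minimum size of a defense, or whether one exists.

Let $D_t=\{y:\omega(y\to c)>t\}$. For $z\notin D_t\cup\{c\}$ and $0\le d\le t$, say that the pair $(z,d)$ *handles* $y\in D_t$ if
$$\operatorname{sgn}(\omega(c\to z)+t)>\operatorname{sgn}(\omega(y\to z)-d).$$
In a winning completion, each $y\in D_t$ beats $c$ and so has a defender $z$ against it. Then $(z,n(z))$ handles $y$.

**Long ballots.** It is therefore necessary that each $y\in D_t$ be handled by some pair $(z,t)$. Suppose this holds, and form $Z$ by choosing one such $z$ for each $y$. Then
$$|Z|\le\min\{|D_t|,\ m-1-|D_t|\}\le\lfloor(m-1)/2\rfloor\le\ell-1.$$
Lemma 4, with $h=a_z=t$ and $b_z=0$, shows that the condition is also sufficient.

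**Approximation.** For each $t\le n+1$, run the greedy algorithm for weighted Set Cover [20] on $D_t$, where $(z,d)$ has cost $d$ and covers the candidates it handles. If it finds a cover of cost $C$, let $a_z$ be the largest $d$ selected for $z$. Lemma 4 then gives a winning completion with $\max\{t,\lceil C/(\ell-1)\rceil\}$ votes, all headed by $c$. Output the smallest completion found.

For $t=t^*$, inequality (1) gives a cover of cost at most $\ell t^*$. Thus $C\le(1+\ln m)\ell t^*$, and the bound follows from $\ell/(\ell-1)\le2$. ∎

**Theorem 4.** The short-defense rule always has a winner. It is neutral, Pareto-optimal, majoritarian, and cloning-stable. For all $\ell\ge2$, its WAV problem can be solved in time $(m+n)^{O(\log m)}$.

*Proof.* To find a winner, we adapt the usual halving argument for dominating sets in tournaments [21]. Put $V_1=M$. Choose $v_i\in V_i$ that is beaten by at most half of $V_i$, and let $V_{i+1}$ be the members of $V_i$ that beat $v_i$. Stop when $V_{j+1}$ is empty. Then $j-1\le\log_2m$, and $v_j$ beats $v_1,\dots,v_{j-1}$.

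If $y$ beats $v_j$, then $y\in V_i\setminus V_{i+1}$ for some $i<j$. So $\sigma(y,v_i)\le0<\sigma(v_j,v_i)$. Hence $\{v_1,\dots,v_{j-1}\}$ is a defense of $v_j$.

The rule is neutral and majoritarian by definition. It is Pareto-optimal because its winners are uncovered. Cloning a rival preserves a defense and increases $m$, so the rule is cloning-stable.

To solve WAV, enumerate all $Z$ with $|Z|\le\log_2m$ and all values of $h,a_z,b_z$, and test the conditions of Lemma 4. ∎

The conclusion of Theorem 2 therefore cannot be strengthened to NP-hardness, unless all of NP has quasi-polynomial algorithms.

## 7 Positive Involvement

We now turn to rules that need not be majoritarian or neutral. Let $\lambda(y)=\max_z\omega(z\to y)$, where $z=y$ is allowed, so that $\lambda(y)\ge0$. Call $x$ *indefensible* if some $y$ has $\omega(y\to x)\ge\lambda(y)+2$.

**Lemma 5.** A Condorcet-consistent rule with positive involvement never elects an indefensible candidate.

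*Proof.* Let $y$ witness that $x$ is indefensible. Add $\lambda(y)+1$ votes that start with $x\succ y$. Then $y$ beats everyone, so $x$ loses. By positive involvement, $x$ also lost before the addition. ∎

Maximin never elects such an $x$ either, since $\lambda(x)>\lambda(y)$. The same holds for the margin versions of Schulze's rule, Ranked Pairs, and Split Cycle [22]. Under each of them, a winner $x$ beaten by $y$ has a path to $y$ whose margins are all at least $\omega(y\to x)$.

**Theorem 5.** Let $r$ never elect an indefensible candidate. If $2\le\ell(m)\le m-m^\varepsilon$ for a constant $\varepsilon>0$, then WAV-$r$ is NP-hard. For every constant $\ell\ge2$, it is W[2]-hard with parameter $t$.

*Proof.* We reduce from Set Cover, choosing $m$ and $\ell$ as in Theorem 1.

**Candidates.** Take $c$, the elements, the sets, and candidates $f_1,\dots,f_{\ell-1}$. Add empty sets until there are $m$ candidates.

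**Absent votes.** Put $A=6k+2\ell^2$ and $t=k(A+4)$.

**Known votes.** Put $B=t+A+4$. Use Lemma 1 to realize the following even margins, with all other pairs tied.

- $\omega(y\to c)=B+t$ for $y\in X\cup\{f_2,\dots,f_{\ell-1}\}$.
- $\omega(c\to f_1)=\omega(c\to S)=B+2-t$ for every set $S$.
- $\omega(f_j\to f_{j+1})=B+2j+2-t$ for $1\le j\le\ell-2$.
- $\omega(S\to x)=B-A$ for $x\in S$.

Any margin that starts at zero or below ends at most at $t<B-1$.

**Suppose there is a cover of size at most $k$.** Extend it to exactly $k$ sets. For each of these sets $S$, cast $A+4$ votes $[c,f_1,\dots,f_{\ell-2},S]$. In the resulting profile,
$$\lambda(c)=B,\qquad\lambda(S)=B+2,\qquad\lambda(f_j)=B+2j.$$
Candidate $c$ beats $f_1$ and every set by $B+2$. Each $f_j$ with $j\le\ell-2$ beats $f_{j+1}$ by $B+2j+2$. Every element loses to a chosen set by $B+4$. So every candidate except $c$ is indefensible, and $c$ wins.

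**Suppose a completion makes $c$ win.** Let $h=n(c)$. Each $y\in X\cup\{f_2,\dots,f_{\ell-1}\}$ beats $c$ by at least $B+t-h$. Since $c$ is not indefensible, $\lambda(y)\ge B+t-h-1$.

By (1), this forces $n(f_j)\ge t-2j-3$ for $1\le j\le\ell-2$. It also forces each element into a set $S$ with $n(S)\ge A-1+(t-h)$. If there were more than $k$ such sets, the number of occupied positions would be at least
$$h+(k+1)(A-1)+(t-h)+\sum_{j=1}^{\ell-2}(t-2j-3)=\ell t+A-5k-\ell^2+3>\ell t.$$
So these sets form a cover of size at most $k$.

For constant $\ell$ we have $t=O(k^2)$, which gives W[2]-hardness. ∎

Some restriction on $\ell$ is needed. Split Cycle elects exactly the candidates with the path property above, and it satisfies Condorcet consistency and positive involvement [22]. With full rankings, take a tree of widest paths from $c$ in the complete margin digraph of $P$. Let every absent voter rank each candidate above its descendants in this tree. All widest-path values from $c$ then rise by $t$, and all margins against $c$ fall by $t$. No completion does better, so testing this one solves WAV in polynomial time.

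## 8 Conclusion and Future Work

With short ballots, the difficulty of determining possible winners follows from the properties we ask of a rule. Unless P = NP, no neutral, Pareto-optimal, clone-independent majoritarian rule avoids it, and neither does any Condorcet-consistent rule with positive involvement. For the first group of axioms, with ties counted as wins, the obstruction disappears once voters may rank half of the candidates.

Two questions remain open. First, does any Pareto-optimal majoritarian rule have a polynomial-time WAV algorithm for constant $\ell\ge2$? Under the standard assumptions, a neutral one must violate both directions of clone independence. Second, is there a natural set of axioms, satisfied by STV and by other rules, that forces hardness in the same way?
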